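\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\estat}{\epsilon_{\mathrm{stat}}}
\newcommand{\eope}{\epsilon_{\mathrm{ope}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{A Short Duality-Free Analysis of the\\ Primal-Dual-Critic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline constrained reinforcement learning (RL), a fixed dataset must be turned into a policy that earns high reward and keeps its costs below given thresholds.
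Hong, Li and Tewari showed that their Primal-Dual-Critic Algorithm (PDCA) does this with $\mathcal{O}(1/\epsilon^2)$ samples under concentrability and realizability.
We prove their theorem from two short lemmas and one inequality per iteration.
The first lemma squeezes the minimum of a critic's objective between two values. The second mixes an infeasible policy with a strictly feasible one.
No saddle point, optimal multiplier or duality theorem is used.
The proof also shows that the critics can replace the policy evaluation oracle of PDCA, which removes the need for all-policy concentrability.
We make explicit two conditions that the original proof uses tacitly, and show by examples that neither can be omitted.
\end{abstract}

\section{INTRODUCTION}

Offline constrained RL models decision problems in which a policy must respect cost budgets and no new data can be collected.
When the state space is large, guarantees for it depend on what the learner's function classes can represent and on how well the data cover the candidate policies.

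The first guarantee with general function approximation, due to Le et al.~\cite{le}, assumed Bellman completeness.
Hong, Li and Tewari~\cite{hlt} introduced PDCA and showed that it is enough to realize the value functions of the candidate policies and the marginalized importance weight (MIW) of one optimal policy.

Their proof goes through eleven lemmas.
It decomposes performance differences, bounds the regrets of a primal and a dual player, and deduces that the averaged iterates form a near saddle point.
It then obtains feasibility from strong duality, complementary slackness and a bound on the optimal multiplier.
We show that most of this can be dropped. Our contributions are as follows.

\begin{itemize}
\item We prove the main theorem of~\cite{hlt} with the same algorithm, parameters and sample size (Theorem~\ref{thm:main}).
Section~\ref{sec:analysis} contains the whole proof, and the only outside result it uses is Bernstein's inequality.
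\item The conclusion is stronger. It bounds the average violation of the individual iterates, so an unsafe iterate cannot be offset by an overly safe one.
\item A change to one line of PDCA removes its evaluation oracle and the all-policy concentrability assumption (Corollary~\ref{cor:single}). The latter was posed as an open problem in~\cite{hlt}.
\item The original proof uses two conditions that its statement omits: the weight class contains the constant $1$, and a second-order error term is negligible.
We state both, and show that the theorem fails without either one (Appendix~\ref{app:examples}).
Both become unnecessary after a simple preprocessing of the weight class (Corollary~\ref{cor:clip}).
\end{itemize}

\subsection{Related Work}

\paragraph{Pessimistic Critics}
The critics of PDCA come from Zhu et al.~\cite{zhu}, who build on the relative pessimism of Cheng et al.~\cite{cheng}.
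The upper bound in our Lemma~\ref{lem:critic} is relative pessimism, and the use of Bernstein's inequality follows~\cite{zhu}.
The telescoping identity~\eqref{eq:flow} is the Bellman flow equation, which also underlies the decompositions in~\cite{cheng,hlt}.
We use it directly to bound the critic's objective from below, and this replaces those decompositions.
Bounds in which one side needs a realizable value function and the other a realizable weight appear in Jiang and Huang~\cite{jiang}.

\paragraph{Exact Penalties}
Restoring feasibility by mixing with a Slater point is a classical device; see Robinson~\cite{robinson}.
Stradi et al.~\cite{stradi} used a greedy choice of multipliers to obtain violation bounds without cancellation in online tabular problems.
Pandit et al.~\cite{pandit} give a related argument for contextual bandits, and derive the inequality of our Lemma~\ref{lem:slater} from an optimal multiplier.
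Our treatment of the multipliers follows the same idea as these two works, with Robinson's device in place of duality.

\paragraph{Offline Constrained RL under Partial Coverage}
We know of no proof of the theorem of~\cite{hlt} other than the original, since the later works change the algorithm.
Wei et al.~\cite{wei} compete with a given reference policy, and conjecture that primal-dual methods need all-policy concentrability.
Zhang et al.~\cite{zhang} and Ko et al.~\cite{ko} obtain partial coverage guarantees from linear programming formulations.
Corollary~\ref{cor:single} is therefore not the first such guarantee. It shows that the critics of PDCA already provide one, without a reference policy.

Table~\ref{tab:comparison} compares the two proofs. Lemma and appendix numbers for~\cite{hlt} refer to its arXiv version.

\begin{table}[h]
\caption{Comparison of proofs of the sample complexity bound for PDCA}
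\label{tab:comparison}
\centering\small
\begin{tabular}{lll}
\toprule
Step & Hong, Li and Tewari~\cite{hlt} & This paper \\
\midrule
Critics & Performance difference lemmas (Lemmas 1--3) & One telescoping identity \\
Sampling error & Concentration lemmas (Lemmas 4--6) & One use of Bernstein's inequality \\
Multipliers & Two regrets, near saddle point (Lemmas 7--9) & One inequality per iteration \\
Feasibility & Strong duality, multiplier bound (Lemmas 11, 13) & One mixture of two policies \\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES \& NOTATIONS}

\paragraph{Notation}
The setting and the numbering of the assumptions are those of~\cite{hlt}.
We put $H = 1/(1-\gamma)$, $(x)_+ = \max\{x,0\}$ and $f(s,\pi) = \sum_a \pi(a|s) f(s,a)$.
The classes $\Pi$, $\cF$ and $\cW$ below are finite, and $\delta \in (0,1)$ is the failure probability. We abbreviate
\[
\iota = \log\bigl(24\, I\, |\cF|\, |\Pi|\, |\cW| / \delta\bigr).
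\]

\subsection{Constrained Markov Decision Process}

The process has states $\mathcal{S}$, finitely many actions $\mathcal{A}$, an unknown transition kernel $P$, a discount factor $\gamma \in (0,1)$ and an initial state $s_0$.
The reward $R$ and the costs $C_1,\dots,C_I$ are known functions from $\mathcal{S}\times\mathcal{A}$ to $[0,1]$.

For a bounded signal $U$, let $J_U(\pi)$ be the expected value of $\sum_{t\ge0}\gamma^t U(s_t,a_t)$ under $\pi$, and let $Q_U^\pi$ be the corresponding action value function.
The occupancy measure is $d^\pi(s,a) = (1-\gamma)\sum_{t \ge 0}\gamma^t P^\pi(s_t=s,a_t=a)$.
We write $\E_\pi$ for the expectation over a transition $(s,a,s')$ with $(s,a)\sim d^\pi$ and $s'\sim P(\cdot|s,a)$. Thus $J_U(\pi) = H\,\E_\pi[U]$.

\subsection{Function Approximation}

The learner has a class $\Pi$ of stationary policies and a class $\cF$ of functions $\mathcal{S}\times\mathcal{A}\to[0,H]$.

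\begin{assumption}[Value function realizability]\label{as:value}
The functions $Q_R^\pi, Q_{C_1}^\pi,\dots,Q_{C_I}^\pi$ lie in $\cF$ for every $\pi\in\Pi$.
\end{assumption}

\subsection{Offline Constrained RL}

An element of $\mathrm{Conv}(\Pi)$ draws one policy of $\Pi$ at random and follows it forever. Both $J_U$ and $d^\pi$ are linear under such mixing.
Given thresholds $\bm\tau\in[0,H]^I$, the \emph{violation} of $\pi$ is
\[
v(\pi) = \max_{1 \le i \le I}\,\bigl(J_{C_i}(\pi)-\tau_i\bigr)_+ .
\]
A policy is \emph{feasible} if $v(\pi)=0$. We let $\pi^\star$ maximize $J_R$ over the feasible elements of $\mathrm{Conv}(\Pi)$.

\begin{assumption}[Slater's condition]\label{as:slater}
For a known $\varphi>0$, some $\pi^\circ\in\Pi$ has $J_{C_i}(\pi^\circ)\le\tau_i-\varphi H$ for all $i$.
\end{assumption}

Since $J_{C_i}\ge0$ and $\tau_i\le H$, we have $\varphi\le1$.

\subsection{Offline Dataset and Importance Weights}

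The dataset $\cD$ consists of $n$ independent transitions with $(s,a)\sim d^\mu$ and $s'\sim P(\cdot|s,a)$, where $\mu$ is a behavior policy.
We write $\E_\cD$ for the average over $\cD$, and $\|w\|_{2,\mu}^2=\E_\mu[w^2]$.
The MIW of $\pi$ is $w^\pi=d^\pi/d^\mu$, so that $\E_\pi[X]=\E_\mu[w^\pi X]$ for every function $X$ of a transition.
The learner has a class $\cW$ of nonnegative functions on $\mathcal{S}\times\mathcal{A}$.

\begin{assumption}[Concentrability]\label{as:conc}
Every $\pi\in\Pi$ has $\|w^\pi\|_{2,\mu}\le C_{\ell_2}$.
\end{assumption}

\begin{assumption}[Boundedness of $\cW$]\label{as:bounded}
Every $w\in\cW$ has $\|w\|_{2,\mu}\le C_{\ell_2}$ and $\|w\|_\infty\le C_\infty$.
\end{assumption}

\begin{assumption}[Realizability of MIW]\label{as:miw}
The weight $w^\star := w^{\pi^\star}$ lies in $\cW$.
\end{assumption}

Because $\E_\mu[w^\star]=1$, both $C_{\ell_2}$ and $C_\infty$ are at least $1$.

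\section{ALGORITHM \& MAIN RESULTS}

We first recall PDCA and its two oracles. As in~\cite{hlt}, the oracles are hypotheses of the theorem.

\subsection{Oracles}

\begin{definition}[Policy optimization oracle]\label{def:po}
In round $k$, the oracle PO outputs $\pi_k\in\Pi$ and then receives a function $u_k:\mathcal{S}\times\mathcal{A}\to[-1,1]$, which may depend on $\pi_k$.
With probability at least $1-\delta/3$,
\[
\frac1K\sum_{k=1}^K \E_\nu[u_k(s,a)-u_k(s,\pi_k)]\le\eopt(K)\qquad\text{for all }\nu\in\mathrm{Conv}(\Pi),
\]
where $\eopt(K)\to0$ as $K\to\infty$.
\end{definition}

We use this inequality only for $\nu=\pi^\star$ and for the inputs that occur in the run.

\begin{definition}[Offline policy evaluation oracle]\label{def:ope}
Suppose that $Q_U^\pi\in\cF$ and $\|w^\pi\|_{2,\mu}\le C_{\ell_2}$.
At confidence level $\delta'$, the oracle OPE estimates $J_U(\pi)$ from $\cD$ to within $c_0HC_{\ell_2}\sqrt{\log(|\cF|/\delta')/n}$ with probability at least $1-\delta'$. Here $c_0$ is a constant. Repeated queries receive the same answer.
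\end{definition}

Take $\delta'=\delta/(3I|\Pi|)$. By Assumptions~\ref{as:value} and~\ref{as:conc} and a union bound, with probability at least $1-\delta/3$ the estimates of $J_{C_i}(\pi)$, for all $i$ and all $\pi\in\Pi$, have error at most
\[
\eope = c_0HC_{\ell_2}\sqrt{\iota/n}.
\]

\subsection{The Algorithm}

PDCA is shown in Algorithm~\ref{alg:pdca}. Its multipliers range over $\Lambda=\{\bm\lambda\in\mathbb{R}_+^I:\|\bm\lambda\|_1\le B\}$, and its critics use
\begin{align*}
\cE_\cD(\pi,f;U)&=\max_{w\in\cW}\bigl|\E_\cD[w(s,a)(f(s,a)-U(s,a)-\gamma f(s',\pi))]\bigr|,\\
A_\cD(\pi,f)&=\E_\cD[f(s,\pi)-f(s,a)].
\end{align*}
The function $z_k$ satisfies $|z_k|\le(1+B)H$, and it is rescaled to $[-1,1]$ for the oracle.

\begin{algorithm}[h]
\caption{PDCA, from~\cite{hlt}}\label{alg:pdca}
Let $\pi_1\in\Pi$ be the uniform policy\;
\For{$k=1,\dots,K$}{
$f_k\in\argmin_{f\in\cF}\ 2\cE_\cD(\pi_k,f;R)+A_\cD(\pi_k,f)$\;
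$g_k^i\in\argmin_{g\in\cF}\ 2\cE_\cD(\pi_k,g;C_i)-A_\cD(\pi_k,g)$ for each $i$\;
$h_k^i\leftarrow\mathrm{OPE}(\pi_k,C_i)$ for each $i$\;
$\bm\lambda_k\in\argmin_{\bm\lambda\in\Lambda}\ \bm\lambda\cdot(\bm\tau-\bm h_k)$\;
$z_k\leftarrow f_k+\bm\lambda_k\cdot(\bm\tau-\bm g_k)$\;
Pass $z_k/((1+B)H)$ to PO and receive $\pi_{k+1}$\;
}
\Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_K$\;
\end{algorithm}

\subsection{Main Results}

The statistical error of the critics is measured by
\[
\estat=6H\Bigl(C_{\ell_2}\sqrt{\iota/n}+C_\infty\,\iota/n\Bigr).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:value}--\ref{as:miw} hold, let $1\in\cW$, and run PDCA with $B=1+1/\varphi$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\max\bigl\{J_R(\pi^\star)-J_R(\pi_k),\,v(\pi_k)\bigr\}
\le\xi:=(1+B)\bigl(H^2\eopt(K)+4H\estat+2\eope\bigr).
\end{equation}
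In particular, $J_R(\bar\pi)\ge J_R(\pi^\star)-\xi$ and $J_{C_i}(\bar\pi)\le\tau_i+\xi$ for all $i$.
If $K$ is large enough and
\begin{equation}\label{eq:n}
n\ge\frac{C_{\ell_2}^2\,\iota}{(1-\gamma)^4\varphi^2\epsilon^2},
\end{equation}
then $\xi=\mathcal{O}(\epsilon+\kappa\epsilon^2)$, where $\kappa=(1-\gamma)^2\varphi\,C_\infty/C_{\ell_2}^2$. This is $\mathcal{O}(\epsilon)$ for $\epsilon\le1/\kappa$.
\end{theorem}

This is Theorem~1 of~\cite{hlt}, with two points made explicit.
\begin{itemize}
\item The condition $1\in\cW$ is a stated convention in~\cite{zhu,wei}. It is not stated in~\cite{hlt}, but their Appendix~C.1 uses it to bound the unweighted Bellman error by the maximum over $\cW$.
\item The term $\kappa\epsilon^2$ comes from the $C_\infty$ part of $\estat$. That part is present in Lemma~5 of~\cite{hlt} and is discarded in their Appendix~E.1.
\end{itemize}
We do not claim the statement without $1\in\cW$, or for all $\epsilon$ with constants independent of $C_\infty$. Appendix~\ref{app:examples} gives a counterexample to each.

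Two variants follow from the same argument. Their proofs are in Appendix~\ref{app:corollaries}.

\paragraph{Single-Policy Concentrability}
The minimum found by the cost critic can serve as the cost estimate.

\begin{corollary}\label{cor:single}
Replace the call to OPE in Algorithm~\ref{alg:pdca} by
\[
h_k^i\leftarrow H\bigl(\E_\cD[C_i]+A_\cD(\pi_k,g_k^i)-2\cE_\cD(\pi_k,g_k^i;C_i)\bigr).
\]
Then Theorem~\ref{thm:main} holds with $\eope=0$ and without Assumption~\ref{as:conc}.
\end{corollary}

\paragraph{Clipped Weights}
If the weight class is preprocessed, the conclusion stated in~\cite{hlt} holds under exactly the assumptions stated there.

\begin{corollary}\label{cor:clip}
Let Assumptions~\ref{as:value}--\ref{as:miw} hold, and compute $\iota$ with $|\cW|+1$ in place of $|\cW|$.
Run PDCA with $B=1+1/\varphi$ and the weight class
\[
\cW'=\{1\}\cup\{\min(w,M):w\in\cW\},\qquad M=C_{\ell_2}\sqrt{n/\iota}.
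\]
If \eqref{eq:n} holds and $K$ is large enough, then with probability at least $1-\delta$ the left side of \eqref{eq:main} is $\mathcal{O}(\epsilon)$. The implied constant depends only on $c_0$.
\end{corollary}

\section{ANALYSIS}\label{sec:analysis}

This section is the complete proof of Theorem~\ref{thm:main}.

\subsection{A Critic's Minimum Lies between Two Values}

Changing the signs of both $g$ and $C_i$ leaves $\cE_\cD$ unchanged and negates $A_\cD$.
Hence $-g_k^i$ is the output of the reward critic for the signal $-C_i$ and the class $-\cF$.
So let $U\in\{R,-C_1,\dots,-C_I\}$, and let $\cF_U$ be $\cF$ if $U=R$ and $-\cF$ otherwise.
For $\pi\in\Pi$ and $f\in\cF_U$, define two functions of a transition:
\[
y_f=U(s,a)+f(s,\pi)-f(s,a),\qquad e_f=f(s,a)-U(s,a)-\gamma f(s',\pi).
\]
They satisfy $|y_f|\le2H$ and $|e_f|\le H$. For $\rho\in\{\mu,\cD\}$, let
\[
L_\rho(f)=\E_\rho[y_f]+2\max_{w\in\cW}\bigl|\E_\rho[w\,e_f]\bigr|.
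\]
Then $L_\cD$ is the critic's objective plus the constant $\E_\cD[U]$.

\begin{lemma}\label{lem:critic}
With probability at least $1-\delta/3$, for every $\pi\in\Pi$, every $U$ and every minimizer $\hat f$ of $L_\cD$ over $\cF_U$,
\[
\E_{\pi^\star}[y_{\hat f}]-\estat\ \le\ L_\cD(\hat f)\ \le\ (1-\gamma)J_U(\pi)+\estat .
\]
\end{lemma}

\begin{proof}
The discounted sum of $y_f+e_f=f(s,\pi)-\gamma f(s',\pi)$ telescopes along any trajectory. So every policy or mixture $\nu$ satisfies
\begin{equation}\label{eq:flow}
\E_\nu[y_f+e_f]=(1-\gamma)f(s_0,\pi).
\end{equation}
The right side is the same for $\nu=\pi^\star$ and $\nu=\mu$. Since $1,w^\star\in\cW$,
\begin{equation}\label{eq:lower}
\E_{\pi^\star}[y_f]=\E_\mu[y_f]+\E_\mu[e_f]-\E_\mu[w^\star e_f]\le L_\mu(f).
\end{equation}
For $Q=Q_U^\pi\in\cF_U$, the Bellman equation says that $\E[e_Q\mid s,a]=0$. So \eqref{eq:flow} gives $L_\mu(Q)=\E_\mu[y_Q]=(1-\gamma)J_U(\pi)$.
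As $L_\cD(\hat f)\le L_\cD(Q)$, both claims follow once $|L_\cD-L_\mu|\le\estat$ holds for all $(\pi,U,f)$.

Bernstein's inequality~\cite[Theorem~2.10]{blm} implies that if $|X|\le b$ and $\E_\mu[X^2]\le\sigma^2$, then
\[
|\E_\cD[X]-\E_\mu[X]|\le\tfrac32\bigl(\sigma\sqrt{\iota/n}+b\,\iota/n\bigr)
\]
with probability at least $1-2e^{-\iota}$.
For $X=we_f$, take $\sigma=HC_{\ell_2}$ and $b=HC_\infty$, which gives error at most $\estat/4$.
For $X=y_f$, take $\sigma=b=2H$, which gives error at most $\estat/2$.
There are at most $4I|\cF||\Pi||\cW|$ such variables, so all these bounds hold together with probability at least $1-\delta/3$. They give $|L_\cD-L_\mu|\le\estat$.
\end{proof}

Write $G_k(f)=\E_{\pi^\star}[f(s,a)-f(s,\pi_k)]$. This is linear in $f$ and zero on constants.
For $\pi=\pi_k$ we have $H\,\E_{\pi^\star}[y_f]=J_U(\pi^\star)-HG_k(f)$, so the two ends of Lemma~\ref{lem:critic} give
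\begin{align}
J_R(\pi^\star)-J_R(\pi_k)&\le HG_k(f_k)+2H\estat,\label{eq:reward}\\
J_{C_i}(\pi_k)-J_{C_i}(\pi^\star)&\le-HG_k(g_k^i)+2H\estat.\label{eq:cost}
\end{align}

\subsection{Violating the Constraints Gains Little Reward}

\begin{lemma}\label{lem:slater}
Every $\pi\in\mathrm{Conv}(\Pi)$ satisfies $J_R(\pi)\le J_R(\pi^\star)+v(\pi)/\varphi$.
\end{lemma}

\begin{proof}
Mix $\pi$ and $\pi^\circ$ in the ratio $\varphi H:v(\pi)$.
The slack of $\pi^\circ$ cancels the violation of $\pi$, so the mixture is feasible and its reward is at most $J_R(\pi^\star)$.
Since $J_R(\pi^\circ)\ge0$, this gives $\varphi H\,J_R(\pi)\le(\varphi H+v(\pi))J_R(\pi^\star)$.
Divide by $\varphi H$ and use $J_R(\pi^\star)\le H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event, of probability at least $1-\delta$, on which Lemma~\ref{lem:critic} and both oracle guarantees hold.
Put $\eta=2H\estat+\eope$.
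The accuracy of OPE, inequality \eqref{eq:cost} and the feasibility of $\pi^\star$ give
\begin{equation}\label{eq:h}
J_{C_i}(\pi_k)-\eta\ \le\ h_k^i\ \le\ \tau_i-HG_k(g_k^i)+\eta .
\end{equation}
Since $\bm\lambda_k$ maximizes $\bm\lambda\cdot(\bm h_k-\bm\tau)$ over $\Lambda$, the two sides of \eqref{eq:h} give in turn
\[
Bv(\pi_k)=\max_{\bm\lambda\in\Lambda}\sum_i\lambda^i\bigl(J_{C_i}(\pi_k)-\tau_i\bigr)
\le\bm\lambda_k\cdot(\bm h_k-\bm\tau)+B\eta
\le-H\sum_i\lambda_k^iG_k(g_k^i)+2B\eta .
\]
Adding \eqref{eq:reward}, we obtain in every iteration
\begin{equation}\label{eq:round}
J_R(\pi^\star)-J_R(\pi_k)+Bv(\pi_k)\le HG_k(z_k)+2(1+B)\eta .
\end{equation}
The left side is at least $J_R(\pi^\star)-J_R(\pi_k)$. By Lemma~\ref{lem:slater} and $B=1+1/\varphi$, it is also at least $v(\pi_k)$.
By Definition~\ref{def:po}, the average of $G_k(z_k)$ is at most $(1+B)H\eopt(K)$.
Averaging \eqref{eq:round} therefore proves \eqref{eq:main}. The bounds for $\bar\pi$ follow because its values are the averages of those of the $\pi_k$.

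Finally, \eqref{eq:n} gives $H\estat\le6\varphi(\epsilon+\kappa\epsilon^2)$ and $\eope\le c_0\varphi\epsilon$.
Take $K$ with $H^2\eopt(K)\le\varphi\epsilon$. Since $1+B\le3/\varphi$, we get $\xi\le(75+6c_0)\epsilon+72\kappa\epsilon^2$. \qed

\section{CONCLUSION}

The guarantee for PDCA follows from a two-sided bound on the critic's minimum and a mixture with the Slater policy.
The argument needs only that the cost estimates satisfy \eqref{eq:h}, and the critics supply such estimates themselves.
It still relies on value function realizability for all candidate policies, and on an actor that has small regret while staying in $\Pi$.
Whether these two requirements can be weakened is not addressed here.

\appendix
\section*{Supplementary Materials}

The proof of Theorem~\ref{thm:main} does not depend on the material below.

\section{PROOFS OF THE COROLLARIES}\label{app:corollaries}

\subsection{Proof of Corollary~\ref{cor:single}}

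For $\pi=\pi_k$ and $U=-C_i$, the new estimate is $h_k^i=-HL_\cD(-g_k^i)$.
Multiplying Lemma~\ref{lem:critic} by $-H$ gives
\[
J_{C_i}(\pi_k)-H\estat\le h_k^i\le J_{C_i}(\pi^\star)-HG_k(g_k^i)+H\estat .
\]
Since $\pi^\star$ is feasible, this implies \eqref{eq:h} with $\eope=0$.
The oracle OPE and Assumption~\ref{as:conc} were used only to obtain \eqref{eq:h}, so the rest of the proof is unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:clip}}

Clipping at a level of order $\sqrt n$ is standard in importance sampling~\cite{ionides}.
We may assume $\epsilon\le H$, since all values lie in $[0,H]$. Then \eqref{eq:n} gives $n\ge\iota$, so $M\ge1$.
The class $\cW'$ thus satisfies Assumption~\ref{as:bounded} with $C_\infty=M$, and its statistical error is $12HC_{\ell_2}\sqrt{\iota/n}$.

The membership $w^\star\in\cW$ was used only in \eqref{eq:lower}.
Replacing $w^\star$ there by $\min(w^\star,M)\in\cW'$ costs at most
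\[
H\,\E_\mu[(w^\star-M)_+]\le H\,\E_\mu[(w^\star)^2]/M\le HC_{\ell_2}\sqrt{\iota/n}.
\]
So Lemma~\ref{lem:critic}, and with it \eqref{eq:main}, holds with $\estat$ replaced by $13HC_{\ell_2}\sqrt{\iota/n}$.
Under \eqref{eq:n}, $H$ times this quantity is at most $13\varphi\epsilon$, and the last step of the proof of Theorem~\ref{thm:main} gives the claim. \qed

\section{THE TWO TACIT CONDITIONS ARE NEEDED}\label{app:examples}

Both examples use the following process, with $\gamma=1/2$ and a parameter $p\in[0,1]$.
The states are $s_0,x,s_+,s_-$, and the actions $0,1$ do not affect the transitions.
From $s_0$ the process moves to $x$ with probability $p$ and to $s_+$ otherwise.
From $x$ it moves to $s_+$ or $s_-$ with equal probability, and these two states are absorbing.
The reward is $a$ at $(s_0,a)$, is $1$ at $x$ and $s_+$, and is $0$ at $s_-$.
There is one cost $C_1=0$, with $\tau_1=1$ and $\varphi=1/2$.

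Let $\Pi=\{\pi_1,\mu,\pi^\star\}$. These policies take action $1$ at $s_0$ with probabilities $1/2$, $1/4$ and $1$, and are uniform elsewhere.
They share the reward value function $Q$, which equals $a+1-p/4$ at $(s_0,a)$ and equals $3/2$, $2$ and $0$ at $x$, $s_+$ and $s_-$.
Let $\cF$ consist of $Q$ and the constants $0$ and $2$.
The weight $w^\star$ equals $4a$ at $(s_0,a)$ and $1$ elsewhere.
Assumptions~\ref{as:value}--\ref{as:conc} hold with $C_{\ell_2}=2$.

Let OPE be exact, so that $\bm\lambda_k=0$.
Let the actor be the natural policy gradient update $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\beta u_k(s,a)}$ with step size $\beta$, which is the example of PO given in~\cite{hlt}.
Suppose that the reward critic at $\pi_1$ strictly prefers the constant $2$ to $Q$.
Then every $z_k$ is constant, so every iterate is $\pi_1\in\Pi$ and the actor has zero regret against every comparator.
Yet $J_R(\pi^\star)-J_R(\bar\pi)=1/2$ for every $K$.
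It remains to produce this preference. Note that the constant $2$ has $A_\cD=0$ and $e_f=1-R$.

\paragraph{Without the Constant Weight}
Take $p=0$ and $\cW=\{w^\star\}$, so that Assumptions~\ref{as:bounded} and~\ref{as:miw} hold with $C_\infty=4$.
The product $w^\star(1-R)$ vanishes on the data, so the constant $2$ has objective $0$.
The objective of $Q$ is at least
\[
A_\cD(\pi_1,Q)=\E_\cD\bigl[\mathbf{1}\{s=s_0\}(1/2-a)\bigr],
\]
which converges to $1/8$. Hence the output is $1/2$-suboptimal with probability tending to one as $n\to\infty$.

\paragraph{Without the Second-Order Term}
Take $p=1/(4n^2)$, so that $x$ has probability $q=1/(16n^2)$ under $d^\mu$.
Let $\cW=\{1,\,w^\star,\,4n\mathbf{1}\{s=x\}\}$.
The last weight has $\|\cdot\|_{2,\mu}$-norm $1$, so Assumptions~\ref{as:bounded} and~\ref{as:miw} hold with $C_{\ell_2}=2$ and $C_\infty=4n$.

Exactly one sample starts at $x$ with probability $nq(1-q)^{n-1}\ge1/(18n)$.
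That sample has $|e_Q|=1/2$, so on this event $\cE_\cD(\pi_1,Q;R)\ge2$ and the objective of $Q$ is at least $4-1/2$.
The objective of the constant $2$ is at most $2$, because $0\le w(1-R)\le1$ for each $w\in\cW$.
Hence the output is $1/2$-suboptimal with probability at least $1/(18n)$.

Here $\gamma$, $\varphi$, $I$, $C_{\ell_2}$ and the sizes of the three classes do not depend on $n$.
If \eqref{eq:n} alone guaranteed error $\mathcal{O}(\epsilon)$ with constants independent of $C_\infty$, then a small fixed $\epsilon$ would bound this probability by $e^{-\Omega(n)}$. This is a contradiction for large $n$.

\end{document}
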